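# Graph Clustering: the exact price of model free guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A model free guarantee for a clustering is a proof, valid on every graph, that all clusterings which fit as well are close to it. We determine the strongest such guarantee computable in polynomial time, when the graph in fact comes from a dense Stochastic Block Model at constant signal-to-noise ratio. The result covers any fixed number of clusters, any block matrix, and any continuous measure of fit based on block counts.

We give an explicit set $\mathcal T$ of cluster overlaps and edge counts. A sum-of-squares program rules out everything outside $\mathcal T$. If non-Gaussian component analysis is hard below its conjectured sample threshold, then no efficient algorithm rules out anything inside $\mathcal T$. For two equal clusters, certifying the true clustering takes exactly four times the signal-to-noise ratio at which recovery begins.

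## 1 Introduction: how much can be proved without model assumptions?

Recovery theorems for block models say that a clustering is correct provided the graph was sampled from the model. Wan and Meilă [26] proposed to remove this proviso. Their guarantees are computed from the observed graph, and assert that no distant clustering fits it well. They found their bounds for the Stochastic Block Model (SBM) hard to satisfy, and asked what becomes of the sharp thresholds of model-based recovery [2] in their framework.

When such a guarantee fails, the clustering may be unstable, the bound may be loose, or every efficient method may fail too. This paper separates the last two possibilities. We use the SBM only as a benchmark: a guarantee must be *valid on all graphs*, and we ask *how strong it can be on a typical SBM graph*.

We answer this exactly. The algorithmic half of the answer is unconditional. The matching lower bound is a reduction from a well-studied Gaussian testing problem.

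For two equal clusters, let $\lambda^2$ be the signal-to-noise ratio, so that efficient recovery begins at $\lambda=1$ [1]. The true clustering is stable once $\lambda>1.6$, but its stability can be certified only for $\lambda>2$. Below $\lambda\approx1.955$, no efficiently computed clustering can be certified at all.

## 2 Background: graphs, tables, certifiers and block models

**Graphs, clusterings and tables.** Let $\mathcal G$ be a graph on $n$ nodes with adjacency matrix $\hat A$. Let $\mathcal C$ be a reference clustering with $n\times K_0$ indicator matrix $Z$. Let $\mathcal C'$ be a competitor with $n\times K$ indicator matrix $Z'$, where empty clusters are allowed.

The *table* of $\mathcal C'$ is the pair of count matrices $(Z^TZ',\,Z'^T\hat AZ')$. Given an edge density $p$ and $v=p(1-p)$, we identify a table with its normalized form
$$R=\frac{Z^TZ'}{n},\qquad \Gamma=\frac{Z'^T(\hat A-p\mathbf 1\mathbf 1^T)Z'}{n\sqrt{nv}}. \tag{1}$$
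For $K=K_0$, the misclassification error distance between $\mathcal C$ and $\mathcal C'$ is $\operatorname{dist}(R)=1-\max_{\varsigma}\sum_aR_{a,\varsigma(a)}$, where $\varsigma$ ranges over permutations.

**Certifiers.** A *certifier* takes any pair $(\mathcal G,\mathcal C)$ and returns a list of tables. The list must always contain the table of every $\mathcal C'$. Any model free guarantee about block counts defines a certifier, which lists the tables that the guarantee does not exclude.

**The benchmark.**

**Assumption 1 (SBM).** *Fix a positive probability vector $\rho\in\mathbb R^{K_0}$, a symmetric matrix $B$, and $\beta\in(2/3,1)$. Let $n^{\beta-1}\le p\le1/2$. The labels $\tau_i$ of the true clustering $\mathcal C^*$ are i.i.d. with law $\rho$. Given the labels, edges are independent with probabilities $A_{ij}=p+\sqrt{v/n}\,B_{\tau_i\tau_j}$ for $i\ne j$, and $A_{ii}=0$.*

Unless stated otherwise, the reference clustering is $\mathcal C^*$. Put $W=(\hat A-A)/\sqrt{nv}$. Then $\|W\|=O(1)$ with high probability (w.h.p.) [16, Theorem 5.2]. Uniformly in $\mathcal C'$,
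$$\Gamma=R^TBR+Z'^TWZ'/n+o(1). \tag{2}$$

**Conventions.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The standard basis vectors are $e_k$. Inverses of singular matrices are pseudo-inverses. Algorithms are randomized and use real arithmetic. Evaluating or sampling a fixed object that does not depend on $n$ has unit cost.

## 3 Main theorem: blueprint and results for the SBM

The plan has three parts. We define a set $\mathcal T$. We give a certifier whose list lies near $\mathcal T$. We then hide a clustering with any prescribed table from $\mathcal T$ in a graph that looks like an SBM sample, so that no efficient certifier can omit that table.

A *profile* is a random tuple $(\tau,\pi,g,O)$ in which

- $\tau$ has law $\rho$, and $\pi$ is a probability vector in $\mathbb R^K$;
- $g\sim N(0,M)$ is independent of $\tau$, where $M=\mathbb E\pi\pi^T$;
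- $O$ is a $K\times K$ matrix with $\|O\|\le1$.

The joint law is otherwise arbitrary. With $V=\operatorname{diag}(\pi)-\pi\pi^T$ and $\bar V=\mathbb EV$, put
$$R=\mathbb E[e_\tau\pi^T],\qquad H=\mathbb E[\pi g^T]+\mathbb E[V^{1/2}O]\,\bar V^{1/2},\qquad \Gamma=R^TBR+H+H^T. \tag{3}$$
Let $\mathcal T$ be the closure of the set of these pairs $(R,\Gamma)$. It is compact.

To read (3), think of a random node with true label $\tau$. The vector $\pi$ is the visible part of its label in $\mathcal C'$, and $g$ is the edge noise in the visible directions. The rest of the label is hidden and has covariance $V$. In the hidden directions the noise is constrained only through its first two moments.

### 3.1 Main result: what can be certified

Let $x$ be a variable $n\times K$ indicator matrix, and identify polynomials in $x$ that agree on all such matrices. A *level-$\ell$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2\ell$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le\ell$.

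> **Sum-of-Squares Certifier**
>
> **Input** $\hat A$, $Z$, and a level $\ell\ge2$.
>
> For each pair $(S_1,S_2)$ of integer matrices with the shape of a table and entries in $[0,n^2]$:
> 1. Let $q(x)=\|Z^Tx-S_1\|_F^2+\|x^T\hat Ax-S_2\|_F^2$.
> 2. Compute $\min\tilde{\mathbb E}q$ over level-$\ell$ pseudo-expectations, to accuracy $1/2$.
> 3. List $(S_1,S_2)$ if the computed value is at most $1/2$.

For fixed $\ell$ this takes polynomial time. It uses no model parameter. It is a certifier, because the table of an actual clustering has minimum $0$.

**Theorem 1 (Main Result, achievability).** *Under Assumption 1, for every $K$ and $\varepsilon>0$ there is a level $\ell$ such that, w.h.p., every listed table is within $\varepsilon$ of $\mathcal T$.*

All proofs are in the Supplement. This one converts a pseudo-expectation into a matrix with boundedly many columns, and applies the following comparison.

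For $X\in\mathbb R^{n\times d}$ with rows $x_i$, let $Q=X^TX/n$. Let $\mathcal H(X)$ be the set of matrices $\mathbb E[x_I\gamma^T]Q^{1/2}$, over all couplings of a uniform node $I$ with a vector $\gamma\sim N(0,I_d)$ that is independent of $\tau_I$.

**Proposition 2.** *Fix $d$ and $\varepsilon>0$. W.h.p., for every $X$ with rows in the unit ball there is $H\in\mathcal H(X)$ with $\|X^TWX/n-H-H^T\|_F\le\varepsilon$.*

### 3.2 Main result: what cannot be certified

A *pancake problem* is specified by a random label $y$ with finitely many values, and a law $\nu_y$ on $\mathbb R^K$ for each value. Each $\nu_y$ has mean $0$ and covariance $I$. It is a finite mixture of Gaussians whose covariances are nonsingular and $\preceq I$.

One observes $n$ pairs $(y_i,G_i)$, with i.i.d. labels and $G_i\in\mathbb R^{K\times N}$. Let $G_i'$ be independent standard Gaussian matrices.

- Under the *null*, $G_i=G_i'$.
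- Under the *alternative*, $G_i=\zeta_ic^T+G_i'(I-cc^T)$. Here $c$ is a uniform unit vector shared by all samples, and the $\zeta_i\sim\nu_{y_i}$ are independent.

This is non-Gaussian component analysis with labels [9, 10]. Two moments match, so the conjectured sample threshold is at least of order $N^{3/2}$.

**Assumption 2 (Hardness).** *For some $\alpha\in(2/3,\beta)$ and $N=\lceil n^\alpha\rceil$, every polynomial-time test for every fixed pancake problem has acceptance probabilities under the null and the alternative that differ by $o(1)$.*

For constant $p$, this asks only for hardness with $N^{1+\eta}$ samples, for some $\eta>0$. The assumption holds for low-degree tests.

**Proposition 3.** *If $f$ has degree $D=o(n^{3\alpha-2})$ in the entries of the $G_i$, with arbitrary dependence on the labels, then $|\mathbb E_{\rm alt}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\operatorname{Var}_{\rm null}f}$.*

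**Theorem 4 (Main Result, optimality).** *Under Assumptions 1 and 2, fix $K$, $\varepsilon>0$ and any polynomial-time certifier. W.h.p., every point of $\mathcal T$ is within $\varepsilon$ of a listed table.*

This follows from an unconditional reduction.

**Theorem 5 (Quiet planting).** *Let $\alpha\in(2/3,\beta)$, $N=\lceil n^\alpha\rceil$, $(R,\Gamma)\in\mathcal T$ and $\varepsilon>0$. There are a pancake problem and an expected polynomial-time map from its instances to pairs $(\mathcal G,\mathcal C^*)$ such that:*

1. *under the null, the output has exactly the law of Assumption 1;*
2. *under the alternative, w.h.p. $\mathcal G$ has a clustering whose table is within $\varepsilon$ of $(R,\Gamma)$.*

We outline the construction. The first step rewrites a profile as a chain of mutually orthogonal steps.

Fix an orthogonal $L\times L$ matrix whose first column is $\mathbf 1/\sqrt L$. For a vector or matrix $\zeta$, let $\operatorname{mix}(\zeta)$ be the $L$-tuple obtained by applying this matrix to $(\zeta,\gamma_2,\dots,\gamma_L)$. The $\gamma_l$ are fresh standard Gaussians of the same shape as $\zeta$.

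**Proposition 6.** *For $(R,\Gamma)\in\mathcal T$ and $\varepsilon>0$, there are a pancake problem, matrices $\Lambda_y$, integers $J,L$, and random variables $\tau,y,\zeta$, $\sigma\in[K]$ and $z_t,u_t\in\mathbb R^K$ $(t\le J+L)$ with these properties.*

1. *The variables $\tau\sim\rho$ and $z_1,\dots,z_J\sim N(0,I)$ are independent. For $t\le J$, $u_t$ is a bounded function of $(\tau,z_{1:t-1})$.*
2. *Given $(\tau,z_{1:J},y)$, $\zeta$ has law $\nu_y$ and $\sigma$ is its mixture component. Also $z_{J+1:J+L}=\operatorname{mix}(\zeta)$, $u_{J+1}=0$, and $u_t=\Lambda_yz_{t-1}$ for $t>J+1$.*
3. *$\Pi_t=\mathbb Eu_tu_t^T$ is a projection, $\mathbb Eu_{t'}u_t^T=0$ for $t'\ne t$, and $\mathbb Ez_{t'}u_t^T=0$ for $t'\ge t$.*
4. *With $R'=\mathbb Ee_\tau e_\sigma^T$ and $H'=\sum_t\mathbb E[e_\sigma z_t^T]\,\mathbb E[u_te_\sigma^T]$, the pair $(R',\,R'^TBR'+H'+H'^T)$ is within $\varepsilon$ of $(R,\Gamma)$.*

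The second step writes Gaussian data into a graph without changing the law of the graph. Thresholding Gaussian entries would lose a constant factor. The process below loses nothing to leading order.

> **Swap Process**
>
> **Input** A graph $\hat A$, edge probabilities $A$, and matrices $G,U$ of the same shape with $n$ rows.
>
> Put $\kappa=1/\log n$. Keep $U$ fixed. In the current state, let $W=(\hat A-A)/\sqrt{nv}$, $f=(GU^T+UG^T)/\sqrt{nv}$ and $\kappa_{ij}=\max(\kappa,|f_{ij}|)$. For time $s\in[0,\pi/2]$:
> 1. Move $G$ by $dG/ds=-WU$.
> 2. For each $i<j$, at rate $\kappa_{ij}$, redraw $\hat A_{ij}$ as a Bernoulli variable with mean $A_{ij}+A_{ij}(1-A_{ij})f_{ij}/\kappa_{ij}$.
>
> **Output** The final $\hat A$.

**Proposition 7.** *For fixed $A$ and $U$, the Swap Process preserves at all times the law under which the edges are independent with probabilities $A$, and $G$ is an independent standard Gaussian matrix.*

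> **Planting Algorithm**
>
> **Input** A pancake instance $(y_i,G_i)_{i\le n}$.
> 1. For each node $i$, draw $(\tau_i,z_{1,i},\dots,z_{J,i})$ from its conditional law given $y_i$. For $t\le J$, let $G^t$ and $U^t$ have rows $z_{t,i}$ and $u_{t,i}$.
> 2. Put $(G^{J+1}_i,\dots,G_i^{J+L})=\operatorname{mix}(G_i)$. Put $U_i^{J+1}=0$ and $U_i^t=\Lambda_{y_i}G_i^{t-1}$ for $t>J+1$. Flatten these $K\times N$ matrices to form the rows of $G^t$ and $U^t$.
> 3. Sample $\hat A$ from the SBM with labels $\tau$.
> 4. For $t=J+L,\dots,1$, in this order, update $\hat A$ by the Swap Process with $(G^t,U^t)$.
>
> **Output** $\hat A$ and $\tau$.

The reverse order ensures that, under the null, each $G^t$ is still independent of the graph when its turn comes.

**Proposition 8.** *Under the alternative, let $Z'$ be the indicator matrix of the mixture components $\sigma_i$. The output satisfies $Z^TZ'/n\to R'$ and $Z'^TWZ'/n\to H'+H'^T$ in probability.*

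## 4 The results in perspective

### 4.1 Cluster validation

Take $K=K_0$, and let $\operatorname{Fit}(R,\Gamma)$ be any continuous measure of fit. One example is $\operatorname{tr}\Gamma$, the modularity against an Erdős–Rényi null. Another is the least squares score of the SBM, $\sum_{k,l}\Gamma_{kl}^2/(w_kw_l)$, with the cluster proportions $w_k$ floored at a positive constant.

A *radius guarantee* at level $h$ is a number $\delta$ such that every $\mathcal C'$ with fit at least $h$ is within distance $\delta$ of $\mathcal C$. It must be valid on every input. Define
$$\delta^*(h)=\max\{\operatorname{dist}(R):(R,\Gamma)\in\mathcal T,\ \operatorname{Fit}(R,\Gamma)\ge h\},\qquad\max\emptyset=0 .$$

**Theorem 9 (Optimal radius).** *Under Assumption 1, consider an efficiently computable level that converges in probability to $h$, such as the fit of $\mathcal C^*$. Let $\varepsilon>0$.*

1. *Some polynomial-time radius guarantee is w.h.p. at most $\delta^*(h)+\varepsilon$.*
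2. *Under Assumption 2, every polynomial-time radius guarantee is w.h.p. at least $\delta^*(h+)-\varepsilon$.*

Since $\delta^*$ is monotone, $\delta^*(h+)=\delta^*(h)$ for all but countably many $h$.

### 4.2 A sharp threshold for two clusters

Let $\rho=(\frac12,\frac12)$, $e_-=(1,-1)^T$, $B=\lambda e_-e_-^T$ with $\lambda>0$, and $\operatorname{Fit}=e_-^T\Gamma e_-$. On balanced clusterings, this fit is an increasing affine function of the log-likelihood. The fit of $\mathcal C^*$ tends to $\lambda$. The radius $1/2$ is trivial. For $\theta\in[0,1]$ put
$$\Psi(\theta)=2\sup\Big\{\sqrt q\,\mathbb E[m\gamma]+\sqrt{1-q}\;\mathbb E\sqrt{1-m^2}\Big\},\qquad q=\mathbb Em^2 .$$
The supremum is over joint laws with $\gamma\sim N(0,1)$, $|m|\le1$ and $\mathbb Em=\theta$. With $\Phi$ the normal distribution function, let
$$\delta_\lambda=\max\Big\{\frac{1-\theta}2:\Psi(\theta)\ge\lambda(1-\theta^2)\Big\},\qquad \lambda_0=\inf_{t>0}\frac{2-4\Phi'(t)}{(2\Phi(t)-1)^2}\approx1.955 .$$

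**Theorem 10 (Two clusters).** *Under Assumptions 1 and 2, the following hold.*

1. *For all but countably many $\lambda$, the optimal radius for $\mathcal C^*$ at the level of its own fit is $\delta_\lambda$, in the sense of Theorem 9.*
2. *For $\lambda<2$, every polynomial-time radius guarantee for $\mathcal C^*$ is at least $1/2-o(1)$ w.h.p. For $\lambda>2$ we have $\delta_\lambda<1/2$. As $\lambda\to\infty$, $\delta_\lambda=e^{-(1+o(1))\lambda^2/2}$.*
3. *For $\lambda<\lambda_0$, suppose a polynomial-time algorithm outputs any clustering, with a radius guarantee at the level of that clustering's fit. Then the radius is at least $1/2-o(1)$ w.h.p.*
4. *For $\lambda>\sqrt{8/\pi}\approx1.596$, there is $\delta<1/2$ such that w.h.p. every clustering fitting as well as $\mathcal C^*$ is within $\delta$ of it. This part does not use Assumption 2.*

At $\lambda=1.9$, for instance, the proof of part 4 gives $\delta=0.12$. Yet no efficient method can certify even $0.49$.

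### 4.3 Sanity checks and extensions

For $B=0$ and $K=2$, the largest value of $e_-^T\Gamma e_-$ on $\mathcal T$ is $2$, the spectral bound. This carries the hardness result of [4] from Gaussian matrices to dense Erdős–Rényi graphs. For large $\lambda$, the exponent $\lambda^2/2$ is that of the Bayes error [12]. So the price of being model free vanishes in the leading exponent.

The certifier need not be told $\mathcal C^*$. If it is run with the one-cluster reference, Theorems 1 and 4 hold for the image of $\mathcal T$ under $(R,\Gamma)\mapsto(R^T\mathbf 1,\Gamma)$, by the same proofs. A pair of clusterings is one clustering with $K^2$ clusters. Hence the theorems also determine the best certifiable *diameter* of the set of well-fitting clusterings.

## 5 Related work

Meilă and Zhang [17] extended the framework of [26] using convex relaxations. Our certifier applies their sublevel set idea to the sum-of-squares hierarchy. To our knowledge, no guarantee in this line was known to be optimal among efficient methods.

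The closest lower bounds are by Bandeira, Kunisky and Wein [4, 5] for Gaussian matrices, and by Bandeira et al. [3] for Gaussian matrices and random regular graphs. The graph result of [3] assumes that its planted graph model is hard to detect. A sum-of-squares lower bound for the Gaussian case is in [13]. We take the strategy of quiet planting from [3, 4], where the constant $2$ already appears.

Those works treat models with no signal, and show that a spectral bound cannot be beaten. Once the overlap with a true clustering matters, spectral bounds are no longer optimal, and the visible and hidden parts in (3) have to be traded off. The resulting match between a relaxation and a hardness result is an average-case relative of Raghavendra's theorem [23]. For two clusters, $\Psi$ is closely related to the cavity predictions of [14] for the basic semidefinite program.

Several tools are borrowed:

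- Conditioning away global correlation is from [6, 24].
- Rank reduction followed by a Lindeberg argument is used in [19].
- Proposition 2 is a replica-symmetric bound in the spirit of Mourrat [20]. It rests on Panchenko's discovery that overlap matrices become symmetric [22].
- The orthogonal increments in Proposition 6 follow [8, 18].
- The Swap Process is a relative of the zig-zag sampler [7].

Evidence for Assumption 2 comes from statistical query, low-degree and sum-of-squares lower bounds for closely related problems [9, 10, 11]. Lattice algorithms solve noiseless versions [27], which is why our mixture components are nonsingular. Low-degree predictions can fail [15], so we assume hardness only for this specific family.

## 6 Discussion

Under Assumption 2, model free validation has its own sharp threshold, distinct from those for recovery and for actual stability. One set $\mathcal T$ describes its limits for all criteria based on block counts.

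Some questions remain open. The reduction needs average degree above $n^{2/3}$, so sparse graphs are not covered. The spectral-norm fit of [26] is not a function of the table, and is not covered either. We have not optimized the level $\ell$. Finally, the exact radius is found around $\mathcal C^*$. Around an estimated clustering we obtain the diameter bound and Theorem 10.3, but no exact formula.

## References

[1] E. Abbe. Community detection and stochastic block models: recent developments. *JMLR*, 2018.

[2] E. Abbe and C. Sandon. Community detection in general stochastic block models. arXiv:1503.00609.

[3] A. Bandeira, J. Banks, D. Kunisky, C. Moore and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. arXiv:2008.12237.

[4] A. Bandeira, D. Kunisky and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. arXiv:1902.07324.

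[5] A. Bandeira, D. Kunisky and A. Wein. Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243.

[6] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[7] J. Bierkens, P. Fearnhead and G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 2019.

[8] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[9] A. Damian, L. Pillaud-Vivien, J. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

[10] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[11] I. Diakonikolas, S. Karmalkar, S. Pang and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. *FOCS*, 2024.

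[12] Y. Fei and Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. arXiv:1904.09635.

[13] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin and G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. arXiv:2009.01874.

[14] A. Javanmard, A. Montanari and F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. arXiv:1511.08769.

[15] H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

[16] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

[17] M. Meilă and H. Zhang. Distribution free optimality intervals for clustering. arXiv:2107.14442.

[18] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

[19] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. arXiv:1504.05910.

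[20] J.-C. Mourrat. Free energy upper bound for mean-field vector spin glasses. arXiv:2010.09114.

[21] D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.

[22] D. Panchenko. Free energy in the Potts spin glass. arXiv:1512.00370.

[23] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

[24] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[25] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

[26] Y. Wan and M. Meilă. Graph clustering: block-models and model free results. *NIPS*, 2016.

[27] I. Zadik, M. J. Song, A. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## 7 Supplementary Material

We first recall the Ghirlanda–Guerra identities.

**Theorem 11 ([21, Section 3.2]).** *Let $H_n$ be centered Gaussian processes on finite sets, with variances $O(n)$. Let $h_1,h_2,\dots$ be further independent centered Gaussian processes, whose covariance kernels $k_j$ have constant diagonal at most $1$. Let $w_j$ be i.i.d. uniform on $[1,2]$, and put $h=n^{3/8}\sum_j2^{-j}w_jh_j$. Let $\langle\cdot\rangle$ average over independent samples $X^1,X^2,\dots$ from the measure proportional to $e^{H_n+h}$, and write $k_j^{l,l'}=k_j(X^l,X^{l'})$. For fixed $j$, $m\ge2$, and uniformly bounded $f=f(X^1,\dots,X^m)$,*
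$$\mathbb E_w\Big|\mathbb E\langle fk_j^{1,m+1}\rangle-\tfrac1m\mathbb E\langle f\rangle\,\mathbb E\langle k_j^{1,2}\rangle-\tfrac1m\sum_{l=2}^m\mathbb E\langle fk_j^{1,l}\rangle\Big|\to0 .$$

The book takes the $k_j$ to be powers of one overlap, but its proof uses only the properties listed. The log-partition function is convex in $w_j$ and has fluctuations $O(\sqrt n)$. This gives $\mathbb E_w\mathbb E\langle|h_j-\mathbb E\langle h_j\rangle|\rangle=O(n^{1/4})=o(n^{3/8})$, and Gaussian integration by parts gives the identity.

### Proof of Proposition 2

**Step 1: reductions.** Condition on $\tau$. Rounding the rows of $X$ to a fine net changes $X^TWX/n$ and $\mathcal H(X)$ uniformly little. So assume that the rows lie in a fixed finite set.

The set $\mathcal H(X)$ is convex and bounded. By separation and a finite net of directions, it suffices to show for each fixed symmetric $\Theta$ that
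$$\mathbb E\max_X\big[\operatorname{tr}(\Theta X^TWX)/n-\omega(X)\big]_+\to0,\qquad\omega(X)=2\sup_{H\in\mathcal H(X)}\operatorname{tr}(\Theta H). \tag{4}$$

The maximum in (4) is within $O(1/b)$ of
$$\frac1{bn}\log\Big(1+\sum_Xe^{b(\operatorname{tr}(\Theta X^TWX)-n\omega(X))}\Big).$$
The second and third derivatives of this function in $W_{ij}$ are $O_b(1/n)$. Also $\mathbb EW_{ij}^2=(1+o(1))/n$ and $\mathbb E|W_{ij}|^3=o(1/n)$. By Lindeberg's replacement we may take $W$ from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$. Its diagonal contributes $o(1)$.

Group the matrices $X$ by the empirical law of $(\tau_i,x_i)$. There are polynomially many groups, and $Q$ and $\omega$ are constant on each. Put $H_1(X)=\operatorname{tr}(\Theta X^TWX)$. By Gaussian concentration it suffices to prove
$$\mathbb E\max_{\mathcal X}H_1/n\le\omega+o(1)$$
along any sequence of groups $\mathcal X$.

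**Step 2: interpolation.** Let $H_0(X)=2\sum_ix_i^T\Theta Q^{1/2}\gamma_i$, with independent standard Gaussian $\gamma_i$. Within each true cluster, the empirical law of the $\gamma_i$ tends to $N(0,I_d)$ in expected Wasserstein distance. Hence $\mathbb E\max_{\mathcal X}H_0/n\le\omega+o(1)$.

Write $Q_{ll'}=(X^l)^TX^{l'}/n$. Let the $k_j$ enumerate all finite products of the kernels $\|Q_{12}\|_F^2$ and $\frac14(e_a+e_{a'})^TQ_{12}(e_a+e_{a'})$, for $a,a'\le d$. These are positive semidefinite, with constant diagonal at most $1$. With $h$ from Theorem 11, let
$$F(s)=\frac1{bn}\mathbb E_w\mathbb E\log\sum_{X\in\mathcal X}\exp\big(b\sqrt s\,H_1+b\sqrt{1-s}\,H_0+h\big).$$
At $s=0$ and $s=1$, this equals $\mathbb E\max H_s/n$ up to $O(1/b)+o(1)$.

The covariances of $H_1$ and $H_0$ are $2n\operatorname{tr}(\Theta Q_{12}\Theta Q_{12}^T)$ and $4n\operatorname{tr}(\Theta Q\Theta Q_{12}^T)$. Gaussian integration by parts gives
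$$F'(s)=-b\,\mathbb E_w\mathbb E\langle\operatorname{tr}(\Theta D\Theta D^T)\rangle,\qquad D=Q-Q_{12}.$$
Split $D=D_++D_-$ into its symmetric and antisymmetric parts. Then
$$\operatorname{tr}(\Theta D\Theta D^T)=\operatorname{tr}(\Theta D_+\Theta D_+)-\operatorname{tr}(\Theta D_-\Theta D_-).$$
The first term is nonnegative, since $D_+=(X^1-X^2)^T(X^1-X^2)/2n\succeq0$. Thus
$$F'(s)\le b\|\Theta\|^2\,\mathbb E_w\mathbb E\langle a_{12}\rangle,\qquad a_{ll'}=\|Q_{ll'}-Q_{ll'}^T\|_F^2 .$$
Step 3 shows that the right side tends to $0$ for each $s$. Dominated convergence, followed by $b\to\infty$, then finishes the proof.

**Step 3: overlaps are symmetric.** Suppose $\mathbb E_w\mathbb E\langle a_{12}\rangle\ge3\epsilon>0$ along a subsequence. The quantity $a_{12}=4\|Q_{12}\|_F^2-\|Q_{12}+Q_{12}^T\|_F^2$ is a polynomial in our kernels. So Theorem 11 applies to all its powers.

Choose $w=w(n)$ so that $\mathbb E\langle a_{12}\rangle\ge2\epsilon$ and the errors in Theorem 11 tend to zero for all monomials $f$ in the $a_{ll'}$. Pass to a limit in distribution of the bounded array $(a_{ll'})$. The limit is exchangeable. Given $(a_{ll'})_{l,l'\le m}$, the variable $a_{1,m+1}$ has law
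$$\tfrac1m\operatorname{law}(a_{12})+\tfrac1m\sum_{l=2}^m\delta_{a_{1l}} .$$

Let $E_m$ be the event that $a_{ll'}>\epsilon$ for all $l<l'\le m$. A union bound over the $m$ new pairs gives $\mathbb P(E_{m+1})\ge\mathbb P(E_m)\,\mathbb P(a_{12}>\epsilon)$. So every $E_m$ has positive probability. For every $m$, some $\mathcal X$ therefore contains $m$ matrices with all $a_{ll'}>\epsilon$.

Fix a large $r$. By Ramsey's theorem, for large $m$ we can select $2r$ of these matrices whose overlaps $Q_{ll'}$, $l<l'$, all lie within $1/r$ of one matrix $Q_*$. Let $\bar X$ and $\bar X'$ be the averages of the first $r$ and the last $r$.

Then $\bar X^T\bar X'/n=Q_*+O(1/r)$. Both $\|\bar X\|_F^2/n$ and $\|\bar X'\|_F^2/n$ equal $\operatorname{tr}Q_*+O(1/r)$. Hence $\|\bar X-\bar X'\|_F^2/n=O(1/r)$, and $Q_*$ is within $O(r^{-1/2})$ of the symmetric matrix $\bar X^T\bar X/n$. For large $r$ this contradicts $a_{ll'}>\epsilon$. □

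### Proof of Theorem 1

We choose a large integer $r\ge K$, then $\ell$ large given $r$. Work on the event that $\|W\|=O(1)$, the true cluster proportions are $\rho+o(1)$, and Proposition 2 holds with $d=K(r+1)$ and error $o(1)$. Take a listed table. It has a pseudo-expectation with $\tilde{\mathbb E}q\le1$.

**Step 1: conditioning.** By [6, 24], there is $t\le\ell-2$ with the following property. After conditioning on the labels of $t$ random nodes, the expected average mutual information between two labels is at most $\log K/(\ell-1)$.

By Markov's and Pinsker's inequalities, some conditioning gives a level-2 pseudo-expectation $\tilde{\mathbb E}'$ with
$$\tilde{\mathbb E}'q\le3,\qquad\|\Sigma\|_F^2=O(n^2/\ell),$$
where $\Sigma\succeq0$ is the pseudo-covariance of $x$.

Let $P=\tilde{\mathbb E}'x$, with rows $\pi_i$. The diagonal blocks of $\Sigma$ are $V_i=\operatorname{diag}(\pi_i)-\pi_i\pi_i^T$. Let $M$ and $\bar V$ be the averages of $\pi_i\pi_i^T$ and $V_i$, and put $\bar R=Z^TP/n$. The two bounds above and the expansion behind (2) show that the listed table satisfies
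$$R=\bar R+o(1),\qquad\Gamma=\bar R^TB\bar R+\tilde{\mathbb E}'[x^TWx]/n+O(\ell^{-1/2})+o(1). \tag{5}$$
For the one-cluster reference, $Z$ here still denotes the true indicator matrix, and the first identity holds for column sums.

**Step 2: bounded rank.** Let $\xi^1,\dots,\xi^r\in\mathbb R^{n\times K}$ be independent centered Gaussians with covariance $\Sigma$. Put
$$X_0=[P,\ \xi^1/\sqrt r,\ \dots,\ \xi^r/\sqrt r].$$
Let $\Xi_i=[\xi_i^1,\dots,\xi_i^r]/\sqrt r\in\mathbb R^{K\times r}$. For a $d\times d$ matrix, let $\operatorname{Tr}$ denote the sum of its $r+1$ diagonal $K\times K$ blocks. Then:

- $\operatorname{Tr}(X_0^TWX_0)/n$ has mean $\tilde{\mathbb E}'[x^TWx]/n$, and its entries have variance $O(1/\ell)$.
- $X_0^TX_0/n$ has mean $Q_0=\operatorname{diag}(M,\bar V/r,\dots,\bar V/r)$, and its entries have variance $O(\ell^{-1/2})$.
- $\mathbb E\|\Xi_i\Xi_i^T-V_i\|_*=O(r^{-1/2})$ for each $i$.

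By Markov's inequality, fix a realization in which these deviations have at most the indicated orders, the last on average over $i$.

Write $\Xi_i=(\Xi_i\Xi_i^T)^{1/2}\Omega_i$ with $\Omega_i\Omega_i^T=I_K$. Form $X$ from $X_0$ by replacing each $\Xi_i$ with $V_i^{1/2}\Omega_i$. Its rows have squared norm $\|\pi_i\|^2+\operatorname{tr}V_i=1$.

The Powers–Størmer inequality $\|S^{1/2}-S'^{1/2}\|_F^2\le\|S-S'\|_*$ gives $\|X-X_0\|_F^2/n=O(r^{-1/2})$. For $\ell$ large, it follows that $\|Q-Q_0\|_*=O(r^{-1/4})$, where $Q=X^TX/n$. Therefore
$$\|Q^{1/2}-Q_0^{1/2}\|_F=O(r^{-1/8}),\qquad\operatorname{Tr}(X^TWX)/n=\tilde{\mathbb E}'[x^TWx]/n+O(r^{-1/4}).$$

**Step 3: a profile.** Apply Proposition 2 to $X$. Split the resulting $\gamma$ into blocks $\gamma^0,\dots,\gamma^r\in\mathbb R^K$. Put $g=M^{1/2}\gamma^0$ and $\Omega=[\gamma^1,\dots,\gamma^r]/\sqrt r$. Since $\|x_I\|=1$, replacing $Q^{1/2}$ by $Q_0^{1/2}$ gives
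$$\operatorname{Tr}\big(\mathbb E[x_I\gamma^T]Q^{1/2}\big)=\mathbb E[\pi_Ig^T]+\mathbb E[V_I^{1/2}\Omega_I\Omega^T]\bar V^{1/2}+O(r^{-1/8}).$$
Replacing $\Omega$ by its polar factor $\Omega'$ costs $O(r^{-1/2})$. The matrix $O=\Omega_I\Omega'^T$ has norm at most $1$.

Thus $(\tau_I,\pi_I,g,O)$ is a profile for the empirical cluster proportions. Change the law of $\tau_I$ to $\rho$, keeping the conditional law of $(\pi_I,\gamma^0,O)$ and recomputing $M$ and $\bar V$. This changes (3) by $o(1)$. By (5), the listed table is within $O(r^{-1/8})+o(1)$ of $\mathcal T$. □

### Proof of Proposition 3

Let $a_k$ be the sum of squares of the degree-$k$ normalized Hermite moments of $\nu_y$, averaged over $y$. Then $a_0=1$ and $a_1=a_2=0$. The sum $\chi=\sum_{k\ge3}a_k$ is an average $\chi^2$-divergence. It is finite by the condition on the component covariances.

Let $t=c^Tc'$ for independent uniform unit vectors, so that $\mathbb E|t|^k\le(k/N)^{k/2}$ for $k\ge2$. Consider the projection of the likelihood ratio onto polynomials of degree at most $D$. Its squared norm is the expectation of the terms of degree at most $D$ in $(\sum_ka_kt^k)^n$. This is at most
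$$\sum_{j\le D/3}\binom nj\chi^j\,\mathbb E|t|^{3j}\le1+\sum_{j\ge1}\big(Cn\sqrt D\,N^{-3/2}\big)^j=1+o(1).$$
The Cauchy–Schwarz inequality gives the claim. □

### Proof of Proposition 6

We may assume that $(R,\Gamma)$ comes from a profile $(\tau,\pi,g,O)$.

**Step 1: the visible part.** For $0\preceq S\preceq M$, split $g$ into independent Gaussians $g'+g''$ with $\operatorname{Cov}g'=S$. Let $\mathcal M(S)$ be the second moment matrix of $\mathbb E[\,\mathbb E[\pi\mid\tau,g]\mid\tau,g']$. By conditional Jensen, $\mathcal M$ is monotone and $\mathcal M(S)\preceq M$. So the sequence $M_0=0$, $M_{t+1}=\mathcal M(M_t)$ increases to a limit $M_\infty\preceq M$.

Put $\Delta_t=M_t-M_{t-1}$, and let $z_1,z_2,\dots$ be standard Gaussians, independent of each other and of $\tau$. Realize $g$ as $g_\infty=\sum_t\Delta_t^{1/2}z_t$ plus an independent Gaussian with covariance $M-M_\infty$. Draw $(\pi,O)$ from its conditional law given $(\tau,g)$.

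The bounded martingale $\pi_t=\mathbb E[\pi\mid\tau,z_{1:t}]$ has $\mathbb E\pi_t\pi_t^T=M_{t+1}$, and converges to some $\pi_\infty$. With $\pi_{-1}=0$, define
$$u_t=\Delta_t^{-1/2}(\pi_{t-1}-\pi_{t-2}).$$
Martingale increments are orthogonal, so these variables satisfy properties 1 and 3. Also $\mathbb E[u_t\pi_\infty^T]=\Delta_t^{1/2}$. Hence
$$\mathbb E[\pi_\infty g_\infty^T]=\sum_t\mathbb E[\pi_\infty z_t^T]\,\mathbb E[u_t\pi_\infty^T].$$

**Step 2: the remainder can be hidden.** Let $\mathcal F$ be generated by $\tau$ and all the $z_t$. Put $V_\infty=\operatorname{diag}(\pi_\infty)-\pi_\infty\pi_\infty^T$. Conditionally on everything so far, let $\xi,\xi'$ be standard Gaussian vectors with cross-covariance $O$. Define
$$x=\pi-\pi_\infty+V^{1/2}\xi,\qquad x'=g-g_\infty+\bar V^{1/2}\xi' .$$
Then $H=\mathbb E[\pi_\infty g_\infty^T]+\mathbb E[xx'^T]$. Moreover,
$$\mathbb E[xx^T\mid\mathcal F]=V_\infty,\qquad\mathbb E[x'x'^T\mid\mathcal F]=M-M_\infty+\bar V=\mathbb EV_\infty .$$
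The conditional second moment matrix of $(x,x')$ is positive semidefinite. Hence $\mathbb E[xx'^T\mid\mathcal F]=V_\infty^{1/2}O'(\mathbb EV_\infty)^{1/2}$ with $\|O'\|\le1$.

Replace the singular values of $O'$ by random signs with the same means. This gives an orthogonal $O_\infty$ with $\mathbb E[O_\infty\mid\mathcal F]=O'$. We obtain $R=\mathbb Ee_\tau\pi_\infty^T$ and
$$H=\sum_t\mathbb E[\pi_\infty z_t^T]\,\mathbb E[u_t\pi_\infty^T]+\mathbb E[V_\infty^{1/2}O_\infty](\mathbb EV_\infty)^{1/2}. \tag{6}$$

**Step 3: the pancakes.** Truncate the series in (6) at a large $J$. Then round $(\pi_\infty,O_\infty)$ to a fine finite net of probability vectors and orthogonal matrices. Call the result $y=(\pi_y,O_y)$. Both operations change $R$ and (6) arbitrarily little. Discard the variables $z_t,u_t$ with $t>J$.

Put $V_y=\operatorname{diag}(\pi_y)-\pi_y\pi_y^T$, $T_y=V_y^{1/2}O_y$ and $\Lambda_y=(\mathbb EV_y)^{-1/2}T_y$. Draw $\sigma\sim\pi_y$. For small $\eta>0$ and a fresh standard Gaussian $\gamma$, let
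$$\zeta=\sqrt{1-\eta}\;T_y^{-1}(e_\sigma-\pi_y)+\big(I-(1-\eta)T_y^{-1}T_y\big)^{1/2}\gamma .$$
Since $T_yT_y^T=V_y$, the law $\nu_y$ of $\zeta$ has mean $0$ and covariance $I$. Its component covariances lie between $\eta I$ and $I$. Also $\mathbb E[e_\sigma\zeta^T\mid y]=\sqrt{1-\eta}\,T_y$.

Define the remaining $z_t,u_t$ by property 2. Given $(\tau,z_{1:J},y)$, the tuple $\operatorname{mix}(\zeta)$ has mean zero and identity covariance. The matrix $\mathbb E\Lambda_y\Lambda_y^T$ is a projection. This proves property 3 for all indices. Finally,
$$\sum_{t>J}\mathbb E[e_\sigma z_t^T]\,\mathbb E[u_te_\sigma^T]=(1-\eta)(1-1/L)\,\mathbb E[T_y](\mathbb EV_y)^{1/2}.$$
In the terms with $t\le J$, we may replace $e_\sigma$ by $\pi_y$. Property 4 follows from (6), for small $\eta$ and large $L$. □

### Proof of Proposition 7

Let $\mu(\hat A,G)$ be the product density. Between jumps, $G$ moves by a translation, and
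$$\frac d{ds}\log\mu=\operatorname{tr}(G^TWU)=\sum_{i<j}(\hat A_{ij}-A_{ij})f_{ij}. \tag{7}$$

Consider one pair, and write $a=A_{ij}$. The edge appears at rate $a(\kappa_{ij}+(1-a)f_{ij})$ and disappears at rate $(1-a)(\kappa_{ij}-af_{ij})$. Under $\mu$, the net flux from $0$ to $1$ is therefore $a(1-a)f_{ij}$, times the density of the other variables.

So inflow minus outflow at a state, divided by $\mu$, equals $(\hat A_{ij}-a)f_{ij}$. Summed over pairs, this matches (7). Thus $\mu$ is a stationary solution of the forward equation.

Integrate this equation along the flow and iterate over the last jump. This shows that $\mu$ dominates the law at time $s$ restricted to paths with at most $k$ jumps, for every $k$. Given the initial state, the rates are bounded on $[0,\pi/2]$, so there are finitely many jumps. Hence $\mu$ dominates the law at time $s$. Both have mass one, so they are equal. □

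### Proof of Proposition 8

Condition on $c$. Put $c_t=1$ for $t\le J$ and $c_t=c$ otherwise. The nodes carry i.i.d. copies of the variables of Proposition 6, with $G_i^tc_t=z_{t,i}$ and $U_i^tc_t=u_{t,i}$. The parts of the $G_i^t$ orthogonal to $c$ are Gaussian and independent of these copies.

Call the coordinates of $e_\sigma$ and of all the $u_t$ *test variables*. We identify a test variable with its vector of $n$ copies. The following hold w.h.p., for all $t$ and all test variables $\varphi$, by the law of large numbers and standard Gaussian norm bounds:

- $\|\varphi\|_\infty\le\log n$ and $\|\varphi\|=O(\sqrt n)$;
- $\|U^t\|=O(\sqrt n)$ and $\max_i\|U_i^t\|_F^2=O(N)$;
- $\frac1n\sum_i\varphi_iz_{t,i}=\mathbb E[\varphi z_t]+o(1)$;
- $\frac1n\sum_i\varphi_iU_i^t=\mathbb E[\varphi u_t]c_t^T+o(1)$ in Frobenius norm.

In the last item, the part orthogonal to $c_t$ has mean square $O(N/n)$. These events are determined before step 3 of the algorithm. We restrict all expectations below to them.

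**Step 1: a priori bounds.** Fix a stage $t$ and a time $s$, and write $U=U^t$ and $G=G^t(s)$. The relative entropy of the alternative to the null is $O(n)$. By data processing, the same bound holds for the pair $(U,G)$. Under the null, $G$ is standard Gaussian and independent of $U$, by Proposition 7 and the induction in the proof of Theorem 5.1 below.

Talagrand's inequality [25] bounds the squared Wasserstein-2 distance to a standard Gaussian by twice the relative entropy. Apply it conditionally on $U$. It gives a standard Gaussian $G^\circ$, independent of $U$, with $\mathbb E\|G-G^\circ\|_F^2=O(n)$. In particular $\mathbb E\|G\|^2=O(n)$.

Let $D(G)^2=\sum_{i<j}(|f_{ij}|-\kappa/2)_+^2$. The function $D$ is $O(v^{-1/2})$-Lipschitz in $G$. At $G^\circ$, each $f_{ij}$ is Gaussian with variance $O(N/(nv))=O(n^{\alpha-\beta})$. So $\mathbb ED(G^\circ)^2=o(1)$, and hence $\mathbb ED(G)^2=O(n/v)$.

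Since $(|f_{ij}|-\kappa)_+\le(|f_{ij}|-\kappa/2)_+^2/(2\kappa)$, we get, uniformly in $s$,
$$\mathbb E\sum_{i<j}(\kappa_{ij}-\kappa)=O(n\log n/v). \tag{8}$$

**Step 2: a closed linear system.** For test variables $\varphi,\psi$, let
$$a_s(\varphi)=\frac1n\sum_i\varphi_iG_i(s)c_t\in\mathbb R^K,\qquad b_s(\varphi,\psi)=\frac1n\varphi^TW(s)\psi .$$
The motion of $G$ gives, exactly and coordinatewise,
$$\tfrac d{ds}a_s(\varphi)=-b_s(\varphi,u_t). \tag{9}$$
With $F=GU^T+UG^T$, the drift of $W_{ij}$ for $i\ne j$ is
$$-\kappa_{ij}W_{ij}+\frac{A_{ij}(1-A_{ij})}v\,\frac{F_{ij}}n .$$
We make four replacements in the resulting drift of $b_s$. Each has expected absolute error $o(1)$.

- Replace $\kappa_{ij}$ by $\kappa$. By (8) and $|W_{ij}|\le(nv)^{-1/2}$, the error is $O(n^{-1/2}v^{-3/2}\log^3n)$. This vanishes because $\beta>2/3$.
- Replace $A_{ij}(1-A_{ij})/v$ by $1$. The difference is $o(1)$ and constant on blocks. Up to diagonal terms, the error is $o(1)\,\mathbb E\|F\|/n=o(1)$.
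- Add the diagonal terms of $F$. They contribute at most $2n^{-2}\log^2n\;\mathbb E[\|G\|_F\|U\|_F]=O(N\log^2n/n)$.
- In $\varphi^TF\psi/n^2$, replace $U^T\psi/n$ by $\mathbb E[\psi u_t]c_t^T$, and likewise for $\varphi$. The error is $o(1)\,\mathbb E\|G\|/\sqrt n$.

By (8), the martingale part of $b_s$ has expected quadratic variation $O(\log^4n/(nv))=o(1)$. Hence, uniformly in $s$ and in probability,
$$b_s(\varphi,\psi)=b_0(\varphi,\psi)+\int_0^s\Big(a_{s'}(\varphi)^T\mathbb E[\psi u_t]+a_{s'}(\psi)^T\mathbb E[\varphi u_t]-\kappa\,b_{s'}(\varphi,\psi)\Big)ds'+o(1). \tag{10}$$

**Step 3: solving the system.** Put
$$\mathcal B_t(\varphi,\psi)=\mathbb E[\varphi z_t]^T\mathbb E[\psi u_t]+\mathbb E[\psi z_t]^T\mathbb E[\varphi u_t].$$
We claim that stage $t$ starts with $b_0=\sum_{t'>t}\mathcal B_{t'}+o(1)$. For $t=J+L$ this holds because the initial $W$ is centered and, given $\tau$, independent of the test variables.

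Assume the claim for $t$. We also have $a_0(\varphi)=\mathbb E[\varphi z_t]+o(1)$. Property 3 of Proposition 6 gives
$$\mathcal B_{t'}(\varphi,u_t)=0\ \ (t'>t),\qquad\mathcal B_t(\varphi,u_t)=\Pi_t\mathbb E[\varphi z_t],\qquad\Pi_tu_t=u_t .$$
So the limiting system (9)–(10), with $\kappa=0$ and no error term, is solved by
$$b_s=\sum_{t'>t}\mathcal B_{t'}+(\sin s)\,\mathcal B_t,\qquad a_s(\varphi)=\big(I-(1-\cos s)\Pi_t\big)\mathbb E[\varphi z_t].$$
The system is linear and of fixed dimension. By Gronwall's inequality, the actual process stays within $o(1)$ of this solution. Taking $s=\pi/2$ proves the claim for $t-1$.

After the last stage, $b=\sum_t\mathcal B_t+o(1)$. For the coordinates of $e_\sigma$, this says $Z'^TWZ'/n\to H'+H'^T$. The limit of $Z^TZ'/n$ is the law of large numbers. □

### Proof of Theorem 5

For part 1, consider stage $t$ under the null. Condition on $\tau$ and $G^1,\dots,G^{t-1}$, and also on the labels $y$ if $t>J$. This determines $A$ and $U^t$, and leaves $G^t$ standard Gaussian.

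By downward induction, the current graph has the SBM law given these variables and $G^t$. By Proposition 7, after the stage it has the SBM law given these variables. This is the induction hypothesis for stage $t-1$. At the end, the graph has the SBM law given $\tau$.

Part 2 follows from Propositions 6 and 8 and equation (2).

During a stage, all rates are bounded by a polynomial in $n$ and the norms of the input. So Poisson thinning simulates the process exactly, in expected polynomial time. □

### Proof of Theorem 4

Fix a point of $\mathcal T$. Given a pancake instance, run the reduction of Theorem 5 with accuracy $\varepsilon/2$. Truncating its running time at a large polynomial changes probabilities by $o(1)$. Run the certifier on the output, and accept if it lists a table within $\varepsilon/2$ of the point.

The certifier is valid on all graphs, so this test accepts w.h.p. under the alternative. By Assumption 2 it accepts w.h.p. under the null, where the graph is an SBM sample. A union bound over a finite $\varepsilon/2$-net of $\mathcal T$ completes the proof. □

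### Proof of Theorem 9

For part 1, output the largest distance among listed tables whose fit reaches the level. Theorem 1, continuity and compactness of $\mathcal T$ give the bound.

For part 2, a radius guarantee $\delta$ defines a certifier. It omits just the tables that reach the level and have distance above $\delta$. If $\delta^*(h+)>0$, some point of $\mathcal T$ has fit strictly above $h$ and distance above $\delta^*(h+)-\varepsilon/2$. By Theorem 4, a table arbitrarily close to it is listed w.h.p. Hence $\delta\ge\delta^*(h+)-\varepsilon$. □

### Proof of Theorem 10

Encode labels by signs. A table with overlap $\theta=e_-^TRe_-$ has distance $(1-|\theta|)/2$. By symmetry take $\theta\ge0$, and write $\theta=2\Phi(t)-1$. Among variables with $|m|\le1$ and $\mathbb Em=\theta$, the choice $m=\operatorname{sign}(\gamma+t)$ maximizes $\mathbb E[m\gamma]$. Therefore
$$\mathbb E[m\gamma]\le2\Phi'(t). \tag{11}$$

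*Part 1.* In a profile, put $m=\tau\,e_-^T\pi$, and define $\gamma$ by $\sqrt q\,\gamma=\tau\,e_-^Tg$. The largest value of $e_-^TV^{1/2}O\bar V^{1/2}e_-$ over $O$ is $\sqrt{1-m^2}\sqrt{1-q}$. Every joint law of $(m,\gamma)$ arises in this way, by taking it independent of $\tau$.

The function $\Psi$ is continuous, as one sees by replacing $m$ with $(1-\eta)m\pm\eta$. So the largest fit on $\mathcal T$ at overlap $\theta$ is $\lambda\theta^2+\Psi(\theta)$.

The two bounds of Theorem 9 at $h=\lambda$ are therefore $\delta_\lambda$ and $\lim_{\lambda'\downarrow\lambda}\delta_{\lambda'}$. By monotonicity they agree outside a countable set.

*Part 2.* The Cauchy–Schwarz inequality gives $\Psi\le2$, and $m=0$ gives $\Psi(0)=2$. With Theorem 9, this proves the two claims about the threshold.

By (11) and $q\ge\theta^2$,
$$4\Phi'(t)\le\Psi(\theta)\le4\Phi'(t)+2(1-\theta^2).$$
Put $\delta=\Phi(-t)$, so that $1-\theta^2=4\delta(1-\delta)$. Recall that $t\delta<\Phi'(t)\le(t+1)\delta$ for $t\ge0$.

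The lower bound at $t=\lambda$ gives $\delta_\lambda\ge\Phi(-\lambda)$. Conversely, $\Psi(\theta)\ge\lambda(1-\theta^2)$ forces $(\lambda-2)(1-\delta)\le t+1$. This first gives $t\ge\lambda/2-2$, and then $t\ge\lambda-3-o(1)$. The exponent follows.

*Part 4.* Apply Proposition 2 with $d=1$ to sign vectors, and use (2) and (11). W.h.p., every actual clustering satisfies
$$\operatorname{Fit}\le\lambda\theta^2+4\Phi'(t)+o(1). \tag{12}$$
At $\theta=0$ the right side is $\sqrt{8/\pi}+o(1)$, which is below $\lambda$. So a clustering that fits as well as $\mathcal C^*$ has $\theta$ bounded away from $0$.

*Part 3.* For $\lambda<\lambda_0$, (12) gives $\eta>0$ such that w.h.p. all clusterings have fit below $2-2\eta$. Fix $\varepsilon>0$. Let $E$ be the event that the algorithm returns a clustering with fit below $2-2\eta$ and radius at most $1/2-\varepsilon$. This event can be tested efficiently, and it suffices to show that $\mathbb P(E)\to0$.

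Take $K=2^k$, with clusters indexed by $\{\pm1\}^k$. Use the profile with uniform $\pi$ and $O=I$, for which $H=V$. By Theorem 5, under the alternative there are w.h.p. $k$ two-way clusterings, one per coordinate, with fits above $2-\eta$ and pairwise overlaps at most $1/k$ in absolute value.

Their Gram matrix has norm at most $2$. So any two-way clustering has absolute overlap at most $\sqrt{2/k}$ with one of them. For $\sqrt{2/k}<2\varepsilon$, validity of the guarantee then rules out $E$.

Thus $E$ has probability $o(1)$ under the alternative. By Assumption 2, the same holds under the null, that is, for the SBM. □
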